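\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{note}{Remark}[section]

\newcommand{\calc}{\mathcal{C}}
\newcommand{\BEP}{\mathrm{BEP}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}{\bar{\beta}}

\begin{document}
\title{On the Minimum Block-Erasure Probability of Streaming Codes over Memoryless, Weakly Correlated and Rare-Burst Gilbert-Elliott Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The block-erasure probability (BEP) of a streaming code is the probability that some packet of the stream cannot be recovered within delay $\tau$. We minimize the BEP over all codes, linear or not, at finite delay and finite stream length, in three regimes of the Gilbert-Elliott (GE) erasure channel. Packets are assumed large enough for the codes named below to exist. If the channel is memoryless, the stream length is a multiple of $\tau+1$ and the redundancy is a whole number of packets, then a sequence of MDS block codes of length $\tau+1$ is exactly optimal. At rates of the form $(\tau+1-a)/(\tau+1)$, it remains exactly optimal over GE channels with sufficiently weak memory, uniformly in the number of blocks. If instead bursts are rare, erase every packet and are not too long on average, and isolated erasures are rare at a matching scale, then horizontal embedding of a rate-optimal $(a,b,\tau)$ scalar code is optimal to first order, and we find the leading coefficient.
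\end{abstract}

\section{Introduction}

A streaming code must recover each lost packet within $\tau$ time slots. The usual statistical model for the losses is the Gilbert-Elliott (GE) channel \cite{gilbert,elliott}. The optimality theory of streaming codes, however, concerns an adversarial substitute for it, in which each window of $\tau+1$ slots contains at most $a$ arbitrary erasures or one burst of length at most $b$. For that model the largest rate is $\frac{\tau+1-a}{\tau+1-a+b}$ \cite{MS,MT,Badr,Fong,KK}.

Vajha, Ramkumar, Jhamtani and Kumar \cite{VRJK} asked how the resulting codes behave on the GE channel itself. They bounded the block-erasure probability (BEP), which is the probability that at least one packet misses its deadline. They also observed that codes longer than $\tau+1$ can have a smaller BEP than MDS codes of the same rate and delay.

This leaves open how small the BEP can be. A code may spread its parity checks over the whole stream, vary with time, split packets or be nonlinear. The Singleton bound settles the question for a stream of $\tau+1$ packets, but it does not account for the overlapping decoding windows of a longer stream. We prove converses that hold for all such codes and are met by known constructions. In particular, on a memoryless channel the overlap between windows gives no advantage at all.

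\subsubsection*{Notation}
We write $[i,j]=\{i,\dots,j\}$, $[j]=[1,j]$, $x^+=\max\{x,0\}$ and $\bar x=1-x$. Throughout, $\tau\ge1$ and $n=\tau+1$. A \emph{window} is a set of $n$ consecutive slots. Sets of slots are truncated to the stream $[N]$ unless stated otherwise. We write $X_A=(X_t:t\in A)$, $X_{<t}=X_{[t-1]}$ and $E\cup v=E\cup\{v\}$. The indicator of a condition is $\one\{\cdot\}$.

\subsubsection*{Outline}
Section~\ref{sec:pre} describes the model, earlier work and the results. Section~\ref{sec:K} introduces the entropy function on which the converses rest. Sections~\ref{sec:iid} and~\ref{sec:weak} treat channels with no memory and with weak memory. Section~\ref{sec:rare} treats rare bursts, and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:pre}

\subsubsection{GE Channel}
The state of the GE$(\alpha,\beta,\epsilon_0,\epsilon_1)$ channel is a stationary Markov chain on $\{0,1\}$, where $0$ is good and $1$ is bad. Its transition probabilities are $P_{01}=\alpha$ and $P_{10}=\beta$, with $\alpha,\beta\in(0,1)$. Its stationary law is $(\pi_0,\pi_1)=(\beta,\alpha)/(\alpha+\beta)$. Given the states, packets are erased independently, with probability $\epsilon_s$ in state $s$. The mean erasure probability is $\epsilon=\pi_0\epsilon_0+\pi_1\epsilon_1$. We measure memory by
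\begin{equation}\label{eq:gamma}
\gamma=\max_{s,s'}\left|\ln\frac{P_{ss'}}{\pi_{s'}}\right|.
\end{equation}
Thus $\gamma=0$ exactly when $\alpha+\beta=1$, in which case the channel is the memoryless packet erasure channel PEC$(\epsilon)$.

Pinsker \cite{Pinsker} and Sahai \cite{Sahai} showed that, without feedback, the error exponent with respect to delay on a symmetric memoryless channel is at most the sphere-packing exponent. This compares streaming codes with block codes only in the exponent. Leong, Qureshi and Ho \cite{LQH} bounded the per-message decoding probability of time-invariant codes under independent erasures. Tom\'as, Rosenthal and Smarandache \cite{TRS} exhibited erasure patterns that convolutional codes correct and comparable MDS block codes do not. Exact error probabilities of random linear streaming codes are derived in \cite{Su} for memoryless channels and in \cite{Huang} for GE channels. These are bounds, or analyses of particular codes. We know of no earlier determination of the minimum BEP for streams longer than one window.

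\subsubsection{Streaming Code Construction}
Let $1\le a\le b\le\tau$ and $k=\tau+1-a$. An $(a,b,\tau)$ \emph{embedded scalar code} (ESC) \cite{VRJK} is a linear block code that recovers every symbol within delay $\tau$ from all patterns allowed by the adversarial model. These include every set of at most $a$ erasures and every burst of length at most $b$. Over large enough fields, a $[k+b,k]$ ESC exists for all such $a,b,\tau$ \cite{Fong,KK,KSK}.

In \emph{horizontal embedding} (HE), the stream is divided into consecutive blocks. Each block carries several codewords of a scalar code, with one symbol of each codeword in each packet. In \emph{diagonal embedding} (DE), a new codeword starts in every slot.

\subsection{Problem Setup}
A \emph{code} of length $N$ is a nonempty set $\calc\subseteq\mathcal X^N$, where $\mathcal X$ is a packet alphabet of any size $Q\ge2$. Its \emph{redundancy} is $N-\log_Q|\calc|$. An erasure pattern $E\subseteq[N]$ is \emph{recoverable} if, for every $t$, the $t$-th packet of a codeword is determined by its packets in the slots $[t+\tau]\setminus E$. Following \cite{VRJK}, we define
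\[
\BEP(\calc)=P(\text{the erasure pattern is not recoverable}).
\]
Every recoverable pattern is counted here, whether or not the adversarial model allows it.

This definition covers causal streaming encoders, including DE and convolutional codes. Indeed, a decoder that finds every message by its deadline can re-encode, and so finds every packet by its deadline. Our converses therefore hold for any schedule of message arrivals. The codes that meet them use HE, where a block consists of message packets followed by parity packets, and delay is counted from the slot in which a packet is sent.

\subsubsection*{Our Contributions}
\begin{enumerate}
\item Over PEC$(\epsilon)$, we find the minimum BEP exactly for every delay, every length that is a multiple of $n$, and every integer redundancy (Theorem~\ref{thm:iid}). It is attained by HE of MDS codes of length $n$, provided these exist over the packet alphabet.
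\item At rate $(n-a)/n$, the same code is exactly optimal over every GE channel whose memory $\gamma$ is below a positive threshold (Theorem~\ref{thm:weak}). The threshold depends on $\tau$ and on how close $\epsilon$ is to $0$ or $1$, but not on the number of blocks.
\item Let $\epsilon_1=1$ and $k\beta^2\ge2\bb^2$. Let $\alpha,\epsilon_0\to0$ with $\epsilon_0^{a+1}\ll\alpha$ and, if $a\ge2$, with $\alpha\ll\epsilon_0^a$. Then HE of a $[k+b,k]$ ESC minimizes the BEP up to a factor $1+o(1)$, for any fixed number of blocks (Theorem~\ref{thm:rare}).
\end{enumerate}

Several ingredients are borrowed. Giving the decoder all past packets is the device of \cite{Pinsker,Sahai}. Periodic erasure patterns are the standard converse tool of \cite{MS,Badr}, and Lemma~\ref{lem:burst} is a local form of the bound in \cite{Badr}. Applying the chain rule in a random order follows Radhakrishnan \cite{Radha}. The case of one parity packet per block in Theorem~\ref{thm:iid} is analogous to Zykov's theorem \cite{Zykov} that disjoint cliques maximize the number of independent sets for a given independence number. The main new step is Lemma~\ref{lem:main}, which bounds the BEP under random erasures by the behavior of the code on periodic patterns alone.

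\section{Equivocation under a Delay Constraint}\label{sec:K}

Let $X$ be uniform on $\calc$, and measure entropy to base $Q$. For $E\subseteq[N]$ put
\[
h_t(E)=H\big(X_t\mid X_{<t},X_{[t,t+\tau]\setminus E}\big),\qquad K(E)=\sum_{t=1}^N h_t(E).
\]
For $v\notin E$, put $\Delta_v(E)=K(E\cup v)-K(E)$. For $i\in[n]$, the \emph{class} $V_i$ is the set of slots congruent to $i$ modulo $n$. For $J\subseteq[n]$, let $V_J=\bigcup_{i\in J}V_i$.

\begin{lem}\label{lem:K}
Let $\calc$ have redundancy at most $r$.
\begin{enumerate}
\item[(a)] $E$ is recoverable if and only if $K(E)=0$.
\item[(b)] $K(E)\ge|E|-r$.
\item[(c)] $0\le\Delta_v(E)\le1$.
\item[(d)] $\Delta_v(E)$ depends only on $E\cap[v-\tau,v+\tau]$. Consequently, if $T\subseteq V_i\setminus E$, then
\[
K(E\cup T)=K(E)+\sum_{v\in T}\Delta_v(E).
\]
\end{enumerate}
\end{lem}
\begin{proof}
(a) If $E$ is recoverable, then each $h_t(E)$ is zero. If each $h_t(E)$ is zero, the packets can be decoded one after another, each by its deadline.

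(b) Conditioning reduces entropy, so
\[
K(E)\ge\sum_tH(X_t\mid X_{<t},X_{[N]\setminus E})=H(X\mid X_{[N]\setminus E})\ge(N-r)-(N-|E|).
\]

(c) Only the terms with $t\in[v-\tau,v]$ change when $v$ is erased. For such $t$, let $Y_t=X_{[t+\tau]\setminus(E\cup v)}$. Then
\begin{align*}
0\le h_t(E\cup v)-h_t(E)&=I(X_t;X_v\mid X_{<t},Y_t)\\
&=H(X_v\mid X_{<t},Y_t)-H(X_v\mid X_{<t+1},Y_t)\\
&\le H(X_v\mid X_{<t},Y_t)-H(X_v\mid X_{<t+1},Y_{t+1}).
\end{align*}
The last expression telescopes in $t$, and its sum is at most $H(X_v)\le1$.

(d) The terms that change depend only on slots in $[v-\tau,v+\tau]$. No other slot of the class of $v$ lies in this range, so the elements of $T$ may be added one at a time without affecting each other's increments.
\end{proof}

By (a) and (c), subsets of recoverable patterns are recoverable. We call a minimal unrecoverable pattern an \emph{obstruction}. Every obstruction lies in a window, because $h_t(E)$ depends only on $E\cap[t,t+\tau]$. In particular, an obstruction meets each class at most once.

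\section{MDS Codes over the Memoryless Channel}\label{sec:iid}

Fix $\epsilon\in(0,1)$, and let
\[
F_\ell(d)=\sum_{j=0}^{\min\{d,\ell\}}\binom{\ell}{j}\epsilon^j\bar\epsilon^{\,\ell-j}
\]
be the probability of at most $d$ erasures in $\ell$ slots.

\begin{thm}\label{thm:iid}
Let $N=mn$ and $r=ma+s\le N$, where $a\ge0$ is an integer and $0\le s<m$. Over PEC$(\epsilon)$, every code of length $N$ and redundancy at most $r$ satisfies
\[
\BEP(\calc)\ \ge\ 1-F_n(a)^{m-s}F_n(a+1)^{s}.
\]
If $s$ is an integer, equality holds for HE with $m-s$ blocks of an $[n,n-a]$ MDS code and $s$ blocks of an $[n,n-a-1]$ MDS code. Such codes exist whenever $Q$ is a prime power with $Q\ge n$.
\end{thm}

The proof reveals the erasure pattern one class at a time. At each stage it compares the code with MDS blocks by means of a weighted sum of values of $K$. We first define the weights.

\subsubsection{Weights}
Put $\varphi_\ell(d)=-\ln F_\ell(d)$, with $\varphi_\ell(-1)=\infty$, and define
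\[
W_{\ell,j}=\varphi_\ell(j-1)-\varphi_\ell(j)\quad(j\ge0),\qquad w_{\ell,j}=W_{\ell,j}-W_{\ell,j+1}\quad(j\ge1).
\]
Thus $W_{\ell,0}=\infty$, and $W_{\ell,j}=0$ for $j>\ell$. Summing twice gives
\begin{equation}\label{eq:phi}
\varphi_\ell(d)=\sum_{j=1}^{\ell}w_{\ell,j}(j-d)^+\qquad(d=0,1,2,\dots).
\end{equation}
Let
\[
g(z)=-\ln(\bar\epsilon+\epsilon e^{-z}),\qquad u_{\ell,j}=g(W_{\ell,j})-g(W_{\ell,j+1})\quad(j\ge0).
\]
The function $g$ is strictly increasing and strictly concave on $[0,\infty)$, with $g(0)=0$, $g'\le1$ and $g(\infty)=-\ln\bar\epsilon$.

Since $F_{\ell+1}(d)=\bar\epsilon F_\ell(d)+\epsilon F_\ell(d-1)$, we have $\varphi_{\ell+1}(d)=\varphi_\ell(d)+g(W_{\ell,d})$. Taking second differences gives
\begin{equation}\label{eq:rec}
w_{\ell+1,j}=w_{\ell,j}-u_{\ell,j}+u_{\ell,j-1}\qquad(j\in[\ell+1]).
\end{equation}
Suppose that $w_{\ell,j}>0$ for all $j\in[\ell]$. Then $u_{\ell,j}>0$ for $j\in[0,\ell]$, and $u_{\ell,j}\le w_{\ell,j}$ for $j\ge1$. By \eqref{eq:rec}, $w_{\ell+1,j}>0$ for all $j\in[\ell+1]$. Induction from $\ell=0$ therefore shows that all these weights are positive.

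\subsubsection{An inequality for one slot}
Let $I\subseteq[n]$ have size $\ell$, and let $v\in V_i$ with $i\notin I$. Let $S$ be a recoverable pattern disjoint from $V_i\cup V_I$. For $j\in[0,\ell]$, let $c_j\in[0,1]$ be the average of $\Delta_v(S\cup V_J)$ over the $j$-element sets $J\subseteq I$. Define
\[
z_v(S,I)=\begin{cases}\sum_{j=1}^\ell w_{\ell,j}c_j,&c_0=0,\\ \infty,&c_0>0,\end{cases}
\qquad
\sigma_v(S,I)=g\big(z_v(S,I)\big)-\sum_{j=0}^\ell u_{\ell,j}c_j .
\]

\begin{lem}\label{lem:slack}
We have $\sigma_v(S,I)\ge0$. If $c_0>0$, then $\sigma_v(S,I)=\sum_{j=0}^{\ell} u_{\ell,j}(1-c_j)$. If $c_0=0$, equality holds only when $c_j=\one\{j\ge d\}$ for some $d\in[\ell+1]$.
\end{lem}
\begin{proof}
The case $c_0>0$ follows from $\sum_{j=0}^\ell u_{\ell,j}=g(\infty)$.

If $c_0=0$, then $\sigma_v$ is a concave function of $(c_1,\dots,c_\ell)\in[0,1]^\ell$. Consider the vertex of this cube that is the indicator of $A\subseteq[\ell]$. Let $W^A_j=\sum_{j'\in A,\,j'\ge j}w_{\ell,j'}$, so that $W^A_j\le W_{\ell,j}$. By concavity of $g$,
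\[
g(W^A_1)=\sum_{j\in A}\big[g(W^A_{j+1}+w_{\ell,j})-g(W^A_{j+1})\big]\ge\sum_{j\in A}u_{\ell,j}.
\]
Equality holds only if $A=[d,\ell]$ for some $d\in[\ell+1]$. Hence $\sigma_v\ge0$ at every vertex, and so on the whole cube. The vertices at which $\sigma_v$ vanishes have distinct values of $z_v$. By strict concavity of $g$, there are no other zeros.
\end{proof}

\subsubsection{Revealing the classes in random order}
For $I\subseteq[n]$ of size $\ell$, let $K_j(S,I)$ be the average of $K(S\cup V_J)$ over the $j$-element sets $J\subseteq I$, and put
\[
\Phi(S,I)=\sum_{j=1}^{\ell}w_{\ell,j}K_j(S,I).
\]
Let $Z$ be the erasure pattern of PEC$(\epsilon)$, conditioned on being recoverable. Order the $n$ classes uniformly at random, independently of $Z$. For a slot $v$, let $I_v$ index the classes that come after the class of $v$. Let $S_v$ be the part of $Z$ in the classes that come before it.

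\begin{lem}\label{lem:main}
Over PEC$(\epsilon)$,
\[
-\ln\big(1-\BEP(\calc)\big)\ \ge\ \Phi(\emptyset,[n])+\sum_{v=1}^N\Ex\,\sigma_v(S_v,I_v).
\]
\end{lem}
\begin{proof}
The left side is the divergence, in nats, of the law of $Z$ from the unconditioned law of the erasure pattern. For each order of the classes, the chain rule writes it as a sum of $n$ conditional divergences, one for each class.

Consider the step at which $I^+$ indexes the $\ell+1$ classes not yet revealed, and $S$ is the part of $Z$ already revealed. Let $i\in I^+$ be the next class. Put $I=I^+\setminus\{i\}$, $T=Z\cap V_i$ and $z_v=z_v(S,I)$. Since $S\cup T$ is recoverable, $z_v$ is finite for $v\in T$. Lemma~\ref{lem:K}(d) gives
\[
\Phi(S\cup T,I)=\Phi(S,I)+\sum_{v\in T}z_v .
\]
Let $\mu$ be the law of the unconditioned erasures in $V_i$. By the definition of $g$,
\[
\nu(T')=\mu(T')\exp\Big(\sum_{v\in V_i}g(z_v)-\sum_{v\in T'}z_v\Big),\qquad T'\subseteq V_i,
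\]
is a probability distribution. The divergence of the conditional law of $T$ from $\nu$ is nonnegative. Its divergence from $\mu$ is therefore at least
\begin{equation}\label{eq:step}
\sum_{v\in V_i}g(z_v)+\Phi(S,I)-\Ex_T\,\Phi(S\cup T,I).
\end{equation}

By Lemma~\ref{lem:K}(d) again, the sum over $v\in V_i$ of the averages $c_j$ equals $K_j(S\cup V_i,I)-K_j(S,I)$. Also $K_0(S,I)=K(S)=0$. Hence the first two terms of \eqref{eq:step} add up to
\[
\sum_{v\in V_i}\sigma_v(S,I)+\sum_{j=1}^\ell(w_{\ell,j}-u_{\ell,j})K_j(S,I)+\sum_{j=0}^\ell u_{\ell,j}K_j(S\cup V_i,I).
\]
Given $I^+$ and $S$, the index $i$ is uniform on $I^+$. Averaging over $i$ turns $K_j(S,I)$ into $K_j(S,I^+)$, and turns $K_j(S\cup V_i,I)$ into $K_{j+1}(S,I^+)$. By \eqref{eq:rec}, the last two sums thus average to $\Phi(S,I^+)$. The expected divergence at this step is therefore at least
\[
\Ex\sum_{v\in V_i}\sigma_v(S,I)+\Ex\,\Phi(S,I^+)-\Ex\,\Phi(S\cup T,I).
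\]
Add the $n$ steps. The terms in $\Phi$ telescope, and $\Phi(Z,\emptyset)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
For $|J|=j$, Lemma~\ref{lem:K}(b) gives
\[
K(V_J)\ge(mj-r)^+=(m-s)(j-a)^++s(j-a-1)^+ .
\]
The weights are positive, so \eqref{eq:phi} yields
\[
\Phi(\emptyset,[n])\ge(m-s)\varphi_n(a)+s\varphi_n(a+1).
\]
Lemmas~\ref{lem:slack} and~\ref{lem:main} now give the bound. The MDS construction recovers a pattern exactly when no block has more erasures than parity packets. It therefore meets the bound.
\end{proof}

\begin{note}
A code of any length can be padded with at most $\tau$ constant packets to make its length a multiple of $n$. Hence, for long streams of rate $R$ over alphabets admitting the MDS codes, the largest possible value of $1-\BEP$ is
\[
\exp\Big(-\frac Nn\,\varphi_n\big(n(1-R)\big)+O(1)\Big).
\]
Here $\varphi_n$ is interpolated linearly between integers, and the $O(1)$ term is bounded as $N\to\infty$.
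\end{note}

\section{MDS Codes over the GE Channel with Weak Memory}\label{sec:weak}

For a fixed length there are finitely many families of recoverable patterns, so a strict optimum survives a small change of the channel. The next theorem shows more: the permitted change does not shrink as the stream grows.

\begin{thm}\label{thm:weak}
For every $\tau\ge1$ and $\epsilon_*\in(0,\frac12]$ there is a $\gamma_0>0$ with the following property. Consider a GE channel with $\epsilon\in[\epsilon_*,1-\epsilon_*]$ and $\gamma\le\gamma_0$. Let $a\in[\tau]$ and $m\ge1$. Then every code of length $mn$ and redundancy at most $ma$ has BEP at least that of $m$ blocks of an $[n,n-a]$ MDS code. Equality holds only if the two codes recover the same patterns.
\end{thm}

Fix a code $\calc$ as in the theorem. Let $P_\epsilon$ denote probability under PEC$(\epsilon)$, and define $\Gamma\ge0$ by
\[
P_\epsilon(\text{the pattern is recoverable})=F_n(a)^me^{-\Gamma}.
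\]
We show that $\calc$ behaves like a sequence of MDS blocks outside $O(\Gamma)$ slots. In this section, implied constants depend only on $\tau$ and $\epsilon_*$.

Put $\eta=4^{-n}$ and $U_v=[v-\tau,v+\tau]\setminus\{v\}$. Call a slot $v\in V_i$ \emph{regular} if both of the following hold.
\begin{enumerate}
\item[(R1)] For every $I\subseteq[n]\setminus\{i\}$ and every recoverable $S\subseteq U_v\setminus V_I$, there is an integer $d$ such that
\[
\big|\Delta_v(S\cup V_J)-\one\{|J|\ge d\}\big|\le\eta\quad\text{for all }J\subseteq I.
\]
Moreover, $\Delta_v(S)$ is either $0$ or at least $1-\eta$.
\item[(R2)] $\big|\Delta_v(V_J)-\one\{|J|\ge a\}\big|\le\eta$ for all $J\subseteq[n]\setminus\{i\}$.
\end{enumerate}

\begin{lem}\label{lem:regular}
All but $O(\Gamma)$ slots are regular.
\end{lem}
\begin{proof}
Let $e_J=K(V_J)-m(|J|-a)^+$, which is nonnegative by Lemma~\ref{lem:K}(b). Lemma~\ref{lem:main} and \eqref{eq:phi} give
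\begin{equation}\label{eq:budget}
e_J=O(\Gamma)\ \text{ for all }J,\qquad \sum_v\Ex\,\sigma_v(S_v,I_v)\le\Gamma.
\end{equation}
Here we used that the weights are positive and continuous in $\epsilon$.

Let $i\notin J$. If $|J|<a$, then $\sum_{v\in V_i}\Delta_v(V_J)\le e_{J\cup\{i\}}$. If $|J|\ge a$, then
\[
\sum_{v\in V_i}\big(1-\Delta_v(V_J)\big)=e_J-e_{J\cup\{i\}}\le e_J.
\]
All summands are nonnegative, so (R2) fails at only $O(\Gamma)$ slots.

By Lemma~\ref{lem:slack} and compactness, there is a $\sigma_0=\sigma_0(\tau,\epsilon_*)>0$ with the following property. If $\sigma_v(S,I)\le\sigma_0$, then there is a $d$ with $|c_j-\one\{j\ge d\}|\le2^{-n}\eta$ for all $j\in[0,\ell]$, and $d=0$ if $c_0>0$. Each $c_j$ averages at most $2^n$ numbers in $[0,1]$, so this implies the conclusion of (R1) for $(S,I)$. Thus, if $v$ violates (R1), some pair $(S,I)$ as in (R1) has $\sigma_v(S,I)>\sigma_0$.

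Take any recoverable pattern and replace its part in $[v-2\tau,v+2\tau]$ by $S$. Each window now contains a subset of the old pattern or a subset of $S$, so the result is recoverable. This map is at most $2^{4\tau+1}$-to-one, and it multiplies probabilities by at least $\epsilon_*^{4\tau+1}$. Hence
\[
P\big(Z\cap U_v=S,\ I_v=I\big)\ge\frac{(\epsilon_*/2)^{4\tau+1}}{n!}.
\]
On this event, $\sigma_v(S_v,I_v)=\sigma_v(S,I)>\sigma_0$ by Lemma~\ref{lem:K}(d). So \eqref{eq:budget} shows that (R1) fails at only $O(\Gamma)$ slots.
\end{proof}

Call an interval $B\subseteq[N]$ of $n$ slots an \emph{MDS block} of $\calc$ if the obstructions that meet $B$ are exactly the $(a+1)$-element subsets of $B$. Distinct MDS blocks are disjoint.

\begin{lem}\label{lem:block}
If all slots in $[v-2\tau,v+2\tau]$ are regular, then $v$ lies in an MDS block.
\end{lem}
\begin{proof}
We use one consequence of Lemma~\ref{lem:K}(d) repeatedly. Let $v\in V_i$ and $j\ne i$, let $E$ be disjoint from $V_i\cup V_j$, and let $T\subseteq V_j$. Then
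\begin{equation}\label{eq:swap}
\Delta_v(E\cup T)+\Delta_v\big(E\cup(V_j\setminus T)\big)=\Delta_v(E)+\Delta_v(E\cup V_j).
\end{equation}

\emph{Step 1: a regular slot $v$ lies in no obstruction of size at most $a$.} Suppose that $S\cup v$ is such an obstruction, with $v\notin S$. Then $\Delta_v(S)\ge1-\eta$ by (R1). The set $S$ meets a set $J$ of fewer than $a$ classes. Applying \eqref{eq:swap} to each of them, and then (R2), gives
\[
\Delta_v(S)\le\sum_{J'\subseteq J}\Delta_v(V_{J'})\le2^n\eta.
\]
This is a contradiction.

\emph{Step 2: choosing companions.} In Steps 2--4, assume only that $v\in V_i$ and all slots of $U_v$ are regular. Each class $j\ne i$ has one or two slots in $U_v$. If it has one, call that slot a \emph{companion} of $v$.

Suppose it has two, $y$ and $y'$. Both singletons are recoverable by Step 1. By (R1), the functions $J\mapsto\Delta_v(V_J\cup y)$ and $J\mapsto\Delta_v(V_J\cup y')$, for $J\subseteq[n]\setminus\{i,j\}$, are within $\eta$ of threshold functions of $|J|$. By \eqref{eq:swap} and (R2), the sum of these threshold functions is within $4\eta<1$ of
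\[
\one\{|J|\ge a-1\}+\one\{|J|\ge a\},
\]
and so equals it. Since $a-1\le n-2$, exactly one of the two is $\one\{|J|\ge a-1\}$, and the other is $\one\{|J|\ge a\}$. Call the slot corresponding to the former a companion of $v$.

Let $B_v$ consist of $v$ and its $\tau$ companions.

\emph{Step 3: for every $E\subseteq U_v$,}
\begin{equation}\label{eq:approx}
|D(E)|\le\tfrac14,\qquad\text{where } D(E)=\Delta_v(E)-\one\{|E\cap B_v|\ge a\}.
\end{equation}
Say that $E$ \emph{splits} a class if the class has two slots in $U_v$ and $E$ contains exactly one of them. Let $\delta_s$ be the maximum of $|D(E)|$ over the sets that split at most $s$ classes. By (R2) and Step 2, $\delta_1\le\eta$.

The indicator in \eqref{eq:approx} depends on only one slot of each class, so $D$ also satisfies \eqref{eq:swap}. Suppose that $E$ splits $s\ge2$ classes, and let $E'$ be obtained by exchanging the two slots of one split class. Then
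\[
|D(E)+D(E')|\le2\delta_{s-1}.
\]
Exchanges in two split classes produce four sets, containing $p$, $p+1$, $p+1$ and $p+2$ companions for some $p$. The indicator has the same value on the two middle sets and on at least one extreme set. Since $0\le\Delta_v\le1$, the values of $D$ on these three sets are all nonnegative or all nonpositive. They therefore have modulus at most $2\delta_{s-1}$. The value on the fourth set has modulus at most $4\delta_{s-1}$. Thus $\delta_s\le4\delta_{s-1}$, and $\delta_\tau\le4^{\tau-1}\eta\le\frac14$.

\emph{Step 4: the obstructions containing $v$ are the $(a+1)$-element subsets of $B_v$ containing $v$.} Let $S\subseteq U_v$ be recoverable. By (R1) and \eqref{eq:approx}, $S\cup v$ is unrecoverable if and only if $S$ contains at least $a$ companions. By Step 1, every set of at most $a$ slots of $B_v$ is recoverable. The claim follows from these two facts.

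\emph{Step 5: $B_v$ is an MDS block.} Under the hypothesis of the lemma, Steps 2--4 apply to every slot of $B_v$. We claim that any two slots of $B_v$ lie in a common obstruction. This is immediate from Step 4, except when $a=1$ and the two slots are companions $y,y'$ of $v$.

In that case, suppose that $\{y,y'\}$ is recoverable. Then $K(\{v,y,y'\})\le1$ by Lemma~\ref{lem:K}(c). On the other hand, $v$ is a companion of both $y$ and $y'$ by Step 4. So \eqref{eq:approx} gives
\[
K(\{v,y,y'\})\ge\Delta_y(\{v\})+\Delta_{y'}(\{v,y\})\ge\tfrac32.
\]
This contradiction proves the claim.

Obstructions lie in windows, so the $n$ slots of $B_v$ are pairwise within distance $\tau$ and form an interval. For $y\in B_v$, the claim and Step 4 give $B_v\subseteq B_y$, and hence $B_y=B_v$. Step 4, applied to each $y\in B_v$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
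Suppose that $\calc$ has $m'$ MDS blocks. Let $U$ be the set of the remaining $L=(m-m')n$ slots. Lemmas~\ref{lem:regular} and~\ref{lem:block} give $L\le C\Gamma$, for a constant $C=C(\tau,\epsilon_*)>0$. If $L=0$, then $\calc$ recovers exactly the same patterns as the MDS construction. Assume that $L>0$.

A pattern is recoverable if and only if it has at most $a$ erasures in each MDS block and its part in $U$ is recoverable. Let $\mathcal A$ be the latter event. Then
\[
P_\epsilon(\mathcal A)=F_n(a)^{m-m'}e^{-\Gamma}.
\]
The MDS blocks form at most $L+1$ maximal runs, consisting of $m_1,m_2,\dots$ adjacent blocks. Let $G(j)$ be the probability, over the GE channel, that $j$ adjacent blocks each have at most $a$ erasures.

To \emph{cut} the channel between two adjacent slots means to redraw the later state from the stationary law, independently of the past. By \eqref{eq:gamma}, one cut changes the probability of any event by a factor between $e^{-\gamma}$ and $e^{\gamma}$. Cutting on both sides of every slot of $U$ gives
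\[
1-\BEP(\calc)\le e^{2\gamma L}\,P_\epsilon(\mathcal A)\prod_iG(m_i).
\]
Now group the $m$ blocks of the MDS construction into runs of $m_1,m_2,\dots$ blocks, followed by $L$ further slots. Cut between the runs and before each of the last $L$ slots. This takes at most $2L$ cuts, so
\[
G(m)\ge e^{-2\gamma L}F_n(a)^{m-m'}\prod_iG(m_i).
\]
Therefore
\[
1-\BEP(\calc)\le G(m)\,e^{4\gamma L-\Gamma}\le G(m)\,e^{(4\gamma-1/C)L}.
\]
This is less than $G(m)$ whenever $\gamma\le\gamma_0=1/(5C)$.
\end{proof}

\section{ESCs over the GE Channel with Rare Bursts}\label{sec:rare}

We turn to channels of the form GE$(\alpha,\beta,\epsilon_0,1)$ with small $\alpha$ and $\epsilon_0$. This is the family used in the numerical examples of \cite{VRJK}.

\begin{thm}\label{thm:rare}
Fix $1\le a\le b\le\tau$ and $m\ge1$, and put $k=\tau+1-a$. Fix $\beta\in(0,1)$ with $k\beta^2\ge2\bb^2$. Let $\alpha,\epsilon_0\to0$ with $\epsilon_0^{a+1}=o(\alpha)$. If $a\ge2$, assume also that $\alpha=o(\epsilon_0^a)$. Over GE$(\alpha,\beta,\epsilon_0,1)$, the minimum BEP among all codes of length $N=m(k+b)$ and redundancy at most $mb$, over all alphabets, is
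\begin{equation}\label{eq:rare}
\frac{\alpha}{\beta}\Big[m(k\beta+\bb)\bb^{\,b}-(m-1)\bb^{\,2b+1}\Big]+o(\alpha).
\end{equation}
HE with $m$ blocks of any $[k+b,k]$ $(a,b,\tau)$ ESC attains \eqref{eq:rare}.
\end{thm}

The condition on $\beta$ holds, for example, whenever $\beta\ge\frac12$ and $k\ge2$. The converse uses the following lemma. Put $\kappa_t=H(X_t\mid X_{<t})$ for $t\in[N]$, and $\kappa_t=1$ for $t>N$.

\begin{lem}\label{lem:burst}
Suppose that $a=1$, or that every pattern of at most $a$ erasures is recoverable. If the burst $[s,t]\subseteq[N]$ is recoverable, then $\sum_{j=s}^{t+k}\kappa_j\le k$.
\end{lem}
\begin{proof}
Let $E=[s,t]\cup[t+k+1,N]$ and $j\in[s,t]$. If $j+\tau\le t+k$, which is always so when $a=1$, then $h_j(E)=h_j([s,t])=0$. Otherwise, the window starting at $j$ contains at most $n-k=a$ slots of $E$, and again $h_j(E)=0$.

By induction on $j$, it follows that $X_{[s,t]}$ is a function of $X_{<s}$ and $X_{[t+1,t+k]}$. With $t'=\min\{t+k,N\}$, this gives
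\[
\sum_{j=s}^{t'}\kappa_j=H(X_{[s,t']}\mid X_{<s})\le t'-t.
\]
Each of the remaining $t+k-t'$ terms equals $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rare}]
Let $M=mk$. Consider intervals $I_1,\dots,I_M\subseteq[N]$ whose left and right endpoints are both increasing. Let $I_i'$ be the smallest interval containing $I_i\cup I_{i+1}$. Except with probability $O(\alpha^2)$, the bad slots form a single interval, possibly empty. In that case, the indices $i$ for which $I_i$ is entirely bad are consecutive. Hence
\begin{equation}\label{eq:incl}
P(\text{some $I_i$ is entirely bad})=\frac\alpha\beta\Big[\sum_{i=1}^M\bb^{\,|I_i|-1}-\sum_{i=1}^{M-1}\bb^{\,|I'_i|-1}\Big]+O(\alpha^2).
\end{equation}

\emph{Achievability.} Outside an event of probability $O(\alpha^2+\alpha\epsilon_0+\epsilon_0^{a+1})=o(\alpha)$, the erasure pattern has at most $a$ elements or is a single run of bad slots. The ESC then fails only if this run contains $b+1$ consecutive slots of one block. There are $M$ such intervals. Among the corresponding intervals $I_i'$, exactly $m(k-1)$ have length $b+2$, and $m-1$ have length $2b+2$. Substituting in \eqref{eq:incl} gives \eqref{eq:rare} as an upper bound.

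\emph{Converse.} Passing to a subcode cannot increase the BEP, so we may assume that $|\calc|=Q^M$. If $a\ge2$ and some pattern of at most $a$ erasures is unrecoverable, then $\BEP(\calc)\ge\epsilon_0^a$, which eventually exceeds \eqref{eq:rare}. We may therefore assume that Lemma~\ref{lem:burst} applies.

Let $p_i$ be the least $t$ with $\kappa_1+\dots+\kappa_t\ge i$. Since $\kappa_t\le1$ and $\kappa_1+\dots+\kappa_N=M$, the $p_i$ are strictly increasing, with $p_M\le N$ and $p_{M+j}=N+j$ for $j\ge1$. By minimality of $p_i$,
\[
\sum_{t=p_i}^{p_{i+k}}\kappa_t>k.
\]
Lemma~\ref{lem:burst} thus shows that the bursts
\[
I_i=[p_i,\;p_{i+k}-k]\subseteq[N],\qquad i\in[M],
\]
are all unrecoverable. Put $\ell_i=|I_i|-1$ and $y_i=\bb^{\,\ell_i}$. Since $p_j\ge j$,
\begin{equation}\label{eq:mean}
\sum_{i=1}^M\ell_i=\sum_{j=1}^k(p_{M+j}-p_j)-Mk\le kN-Mk=Mb.
\end{equation}
Let $\Theta$ denote the bracket in \eqref{eq:incl} for these intervals. It remains to show that $\Theta$ is at least the bracket in \eqref{eq:rare}.

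Mark each slot that is not one of the $p_i$ independently with probability $\beta$. For $i\in[M]$, let $G_i$ be the event that no slot between $p_i$ and $p_{i+k}$ is marked. Let $G_i$ be the empty event for $i>M$. Then $P(G_i)=y_i$ for $i\in[M]$, and $\bb\,P(G_i\cap G_{i+1})=\bb^{\,|I_i'|-1}$ for $i<M$. Therefore
\[
\Theta=\beta\sum_{i=1}^My_i+\bb\sum_{i=1}^MP(G_i\setminus G_{i+1}).
\]
The events $G_i$ and $G_{i+k}$ are independent, and $G_i\setminus G_{i+k}\subseteq\bigcup_{j=i}^{i+k-1}(G_j\setminus G_{j+1})$. Summing over $i$ gives
\[
k\sum_{i=1}^MP(G_i\setminus G_{i+1})\ge\sum_{i=1}^My_i-\sum_{i=1}^{M-k}y_iy_{i+k}.
\]
Put $A=1+k\beta/\bb$, and let $d_i\in\{0,1,2\}$ be the number of indices among $i-k$ and $i+k$ that lie in $[M]$. Using $2y_iy_{i+k}\le y_i^2+y_{i+k}^2$, we obtain
\[
\Theta\ge\frac{\bb}{k}\sum_{i=1}^Mf_{d_i}(\ell_i),\qquad\text{where } f_d(\ell)=A\bb^{\,\ell}-\frac d2\,\bb^{\,2\ell}.
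\]

The hypothesis on $\beta$ is equivalent to $1+\bb\le A\beta$. For integers $\ell\ge0$, it follows that
\[
f_d(\ell)-f_d(\ell+1)=\beta\bb^{\,\ell}\Big[A-\frac d2(1+\bb)\bb^{\,\ell}\Big]\in\big[A\beta\bb^{\,\ell+1},\;A\beta\bb^{\,\ell}\big].
\]
This difference is at least $A\beta\bb^{\,b}$ for $\ell<b$, and at most $A\beta\bb^{\,b}$ for $\ell\ge b$. Hence
\[
f_d(\ell)\ge f_d(b)-A\beta\bb^{\,b}(\ell-b).
\]
Finally, \eqref{eq:mean} and $\sum_id_i=2(M-k)$ give
\[
\Theta\ge\frac\bb k\Big[MA\bb^{\,b}-(M-k)\bb^{\,2b}\Big]=m(k\beta+\bb)\bb^{\,b}-(m-1)\bb^{\,2b+1}.\qedhere
\]
\end{proof}

\begin{note}
The restriction on memory in Theorem~\ref{thm:weak} cannot be removed. Take $\tau=b=3$, $a=1$, $N=12$, $\beta=\frac12$, $\epsilon_0=0$ and $\epsilon_1=1$. As $\alpha\to0$, two ESC blocks have BEP asymptotic to $\frac{63}{64}\alpha$. By \eqref{eq:incl}, three blocks of a $[4,2]$ MDS code have BEP asymptotic to $\frac{17}{8}\alpha$, at the same rate and delay.
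\end{note}

\begin{note}
Theorem~\ref{thm:rare} needs some condition on $\beta$. Let $a=1$, $\epsilon_0=0$ and $m\ge3$. As $\beta\to0$, the bracket in \eqref{eq:rare} is $1+\big(M-1+b(m-2)\big)\beta+O(\beta^2)$. Sending $M$ uncoded packets and then idling gives the smaller coefficient $1+(M-1)\beta$.
\end{note}

\section{Conclusion}\label{sec:concl}

For streams made of whole blocks, we have shown that MDS codes of length $\tau+1$ minimize the BEP exactly on memoryless channels. At rates $(n-a)/n$ they also do so on GE channels with sufficiently weak memory. In the rare-burst regime of Theorem~\ref{thm:rare}, the ESCs designed for the adversarial model are optimal to first order.

Three questions remain. We have not determined the optimum for GE channels between these regimes, and our threshold $\gamma_0$ is not explicit. When messages must arrive at a constant rate in every slot, our lower bounds still apply, but we do not claim that they are attained. Finally, the BEP records whether a deadline is missed and not how many packets are lost, so the exact minimum of the packet erasure probability is a separate problem.

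\end{document}
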